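# Attainable Workloads in Overlapping Service Regions with Endogenous Travel Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xing, Zhu, and Xie characterized the workloads attainable in a system with overlapping service regions and showed that static routing attains all of them. Their queueing dynamics leave out travel. We extend their theorem to first-come-first-served servers that travel between consecutive calls, with Poisson arrivals at finitely many sites and symmetric travel times satisfying the triangle inequality. We characterize the attainable workloads exactly and show that attaining them never requires queue-length information. Static routing can now lose a factor approaching the number of servers. However, every policy in steady state can be replaced by an open-loop rotation among districting plans that keeps all assignment rates and at most doubles each server's travel. The factor 2 is optimal for open-loop policies, already with two identical servers and two sites. It is also a complexity threshold. Distinguishing an optimal peak workload below 1 from one of at least 2 is in NP. Replacing 2 by $2-\varepsilon$ makes the problem PSPACE-hard, even on two sites, when speeds and overlap sets are unrestricted. Unless PSPACE = MA, dispatch rules of polynomial circuit size cannot guarantee any factor below 2 on all systems.

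## 1. Introduction

Police cars and ambulances spend a substantial part of their busy time on the road. When a unit works through a queue, each trip begins where the previous call ended. A dispatch decision therefore affects both who serves a call and how much work later calls will require.

Xing, Zhu, and Xie (2023) extended the hypercube model of Larson (1974) to server-specific queues and partially overlapping regions. Their Theorem 1 describes all workload vectors attainable by stable Markovian policies, and shows that each is attained by state-independent random routing. They evaluate travel only after solving the queueing model, and they leave its inclusion in the dynamics to future research.

Including travel raises three questions. First, assignment rates no longer determine workloads, so what replaces the flow polytope? Second, how much is lost by dispatching without looking at the state? Third, can a rule of manageable size recover that loss? We answer these questions for finitely many sites, symmetric metric travel times, and first-come-first-served (FCFS) service.

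1. *Exact workload region.* We characterize the attainable workloads and stabilizability, allowing general on-scene times and history-dependent policies (Theorem 1 and Corollary 1). The theorem of Xing et al. is the one-site case with server-specific exponential service.
2. *Sharp guarantee for open-loop dispatch.* A rotation among districting plans reproduces the assignment rates of any policy with at most twice the travel, for all servers simultaneously (Theorem 2). The constant cannot be reduced, and static routing admits no such constant (Proposition 1).
3. *Optimality among succinct policies.* Approximating the optimal peak workload within a factor 2 has short certificates. Any smaller factor is PSPACE-hard when speeds and overlap sets are unrestricted. Unless PSPACE = MA, polynomial-size state-dependent rules thus have no better worst-case guarantee than rotation (Theorem 3).

Our state variable is the vector of sites at which the servers will finish their currently assigned work. Flow conservation for this vector gives the first result, and freezing it at a random value gives the second. The third result is the main technical contribution. It embeds an interactive proof in the movements of servers operating on several time scales.

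Section 2 reviews related work. Section 3 presents the model and results, and Section 4 discusses their scope. All proofs appear in the E-Companion.

## 2. Related works

Stability under compatibility constraints is well understood when a service time depends only on the call and its server; see Foss and Chernova (1998) and Stolyar (2005). Travel makes it depend on the preceding call as well. Dynamic vehicle routing (Bertsimas and van Ryzin 1991) and scheduling with sequence-dependent setups (Tran et al. 2013) reduce this cost by reordering waiting jobs. We retain FCFS service, so dispatch is the only control.

The closest guarantee concerns the stochastic $k$-server problem. Cogill and Lall (2006) showed that a fixed partition derived from $k$-medians travels at most twice as far in total as the best online policy. We use their triangle-inequality argument. Their setting has no eligibility constraints and a single aggregate objective, whereas stability requires a bound for each server. Proposition 1 shows that a fixed partition cannot provide a constant bound of that kind. Dehghani et al. (2017) obtained a factor 3 for nonadaptive policies under time-varying distributions. Two recent preprints (arXiv:2612.11992 and arXiv:2612.20155) settle the order of the competitive ratio against the offline optimum, which is a different benchmark.

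| Feature | Xing et al. | Cogill and Lall | This paper |
|---|---|---|---|
| Overlap | Arbitrary | Complete | Arbitrary |
| Travel in the dynamics | No | Yes | Yes |
| Quantity controlled | Every workload and flow | Total travel | Every workload and flow |
| Simple policy | Static, exact | Static, factor 2 | Rotation, factor 2 on travel |

Papadimitriou and Tsitsiklis (1999) proved that exact control of queueing networks is intractable. Condon et al. (1997) developed PSPACE-hardness of approximation for stochastic problems. Building on them, Papadimitriou et al. (2021) obtained hardness within some constant for online matching. We follow this line in starting from interactive proofs, but our construction locates the exact constant. Its algebraic ingredients come from Lund et al. (1992), Shamir (1992), and Shen (1992). The linear program in Section 3.2 uses the classical occupation measures of Manne (1960).

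## 3. Proposed framework

### 3.1. Problem setup and key assumptions

There are $I$ servers and finitely many call types. Calls of type $j$ arrive at site $s_j$ as an independent Poisson process of rate $\lambda_j>0$, and $\lambda=\sum_j\lambda_j$. Each is assigned irrevocably on arrival to a server in a nonempty set $e_j$. Singleton sets represent primary regions, and larger sets represent overlaps. Every server is eligible for some type.

Each server works in FCFS order and waits at its last scene when idle. Server $i$ needs time $d_i(v,v')$ to travel from $v$ to $v'$. We assume that $d_i$ is nonnegative, symmetric, zero on the diagonal, and satisfies the triangle inequality. On-scene times are drawn independently after assignment, from arbitrary laws depending on $(j,i)$ with finite means $b_{ji}\ge0$.

The *configuration* $c=(c_i)$ lists the site of the last call assigned to each server. It belongs to $\mathcal C=\prod_i\{s_j:i\in e_j\}$. Assigning a type-$j$ call to server $i$ adds mean work $d_i(c_i,s_j)+b_{ji}$. It also changes $c$ to $c^{ij}$, the configuration with coordinate $i$ replaced by $s_j$.

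A *policy* is any randomized assignment rule that does not anticipate the future. We consider policies in steady state: the calls, assignments, on-scene times, configuration, and anything else the policy observes are jointly stationary and ergodic. Let $x_{ji}$ be the rate at which type $j$ is assigned to server $i$, and let $\tau_i$ be the travel time assigned to server $i$ per unit time. Its workload is
$$\rho_i=\tau_i+\sum_j b_{ji}x_{ji}.$$

A policy is *stable* if every queue has a stationary version that is idle with positive probability. For stationary ergodic input, this holds exactly when all $\rho_i<1$, and $\rho_i$ is then the probability that server $i$ is busy (Loynes 1962; Baccelli and Brémaud 2003). Positive recurrent Markovian policies are stable in this sense.

### 3.2. Flow-based characterization

#### 3.2.1. Attainable stationary workload region

Let $\mathcal Y$ be the polytope of nonnegative arrays $y=(y_{cji})$, indexed by $c\in\mathcal C$ and $i\in e_j$, for which some probability vector $\pi$ on $\mathcal C$ satisfies
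$$\sum_{i\in e_j}y_{cji}=\lambda_j\pi_c\qquad\text{for all }c,j,\tag{1}$$
$$\sum_{(c,j,i):\,c^{ij}=c'}y_{cji}=\lambda\pi_{c'}\qquad\text{for all }c'.\tag{2}$$
Define
$$x_{ji}(y)=\sum_c y_{cji},\qquad \tau_i(y)=\sum_{c,j}y_{cji}\,d_i(c_i,s_j),\qquad \rho_i(y)=\tau_i(y)+\sum_jb_{ji}x_{ji}(y).$$
Call $y$ *connected* if the arcs $c\to c^{ij}$ with $y_{cji}>0$ make the support of $\pi$ strongly connected.

**Lemma 1.** *For any policy in steady state, let $y_{cji}$ be the rate of type-$j$ calls that find configuration $c$ and are assigned to $i$. Then $y$ is a connected point of $\mathcal Y$.*

Conversely, every connected flow can be implemented.

**Theorem 1.** *The set of workload vectors of stable policies is*
$$\mathcal R_{\mathrm{st}}=\{\rho(y):y\in\mathcal Y\text{ connected}\}\cap[0,1)^I .$$
*It contains every point of $[0,1)^I$ in the relative interior of the polytope $\rho(\mathcal Y)$. Moreover, for every stable policy there is a stable policy with the same $x$, $\tau$, and $\rho$ that uses only the call type and the current configuration.*

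Suppose there is one site and $b_{ji}=1/\mu_i$. Then $\mathcal C$ is a singleton, $\mathcal Y$ is the flow polytope of Xing et al., and every point is connected. A policy that uses only the type and configuration is static. Their max-flow lemma expresses the resulting region through cut constraints, which recovers their Theorem 1.

#### 3.2.2. Stabilizability

Let $\theta^*=\min_{y\in\mathcal Y}\max_i\rho_i(y)$ be the optimal peak workload.

**Corollary 1.** *A stable policy exists if and only if $\theta^*<1$. Furthermore,*
$$\theta^*=\max_{\omega,\phi}\ \min_{c\in\mathcal C}\ \sum_j\lambda_j\min_{i\in e_j}\Big\{\omega_i\big(b_{ji}+d_i(c_i,s_j)\big)+\phi(c^{ij})-\phi(c)\Big\},\tag{3}$$
*where $\omega$ ranges over probability vectors on the servers and $\phi$ over real functions on $\mathcal C$.*

In the one-site case above, take $\omega_i$ proportional to $\mu_i$ on a server set $S$ and zero elsewhere. The expression in (3) becomes the ratio of the demand trapped in $S$ to the capacity of $S$. In general, $\theta^*$ is linear under a common scaling of the arrival rates, so $1/\theta^*$ measures system capacity.

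### 3.3. State-independent policies

A policy is *open-loop* if it assigns calls independently according to probabilities that form a process independent of the calls and their service. It is *static* if these probabilities are constant.

A *districting plan* is a map $f$ with $f(j)\in e_j$ for every type. A *rotation* follows one plan at a time and redraws it from a fixed distribution whenever an independent Poisson clock rings. Rotations are open-loop.

**Theorem 2.** *Consider any policy in steady state, with assignment rates $x$, travel loads $\tau$, and workloads $\rho$. There is a rotation among at most $I+1+\sum_j(|e_j|-1)$ plans whose corresponding quantities satisfy*
$$x'=x,\qquad \tau_i'\le2\tau_i,\qquad \rho_i'\le\rho_i+\tau_i\qquad\text{for every }i.$$
*In particular, if the system is stabilizable, a rotation stabilizes it at half the demand.*

The loss falls only on travel. If travel makes up at most a fifth of each server's workload, no workload rises by more than 20%.

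**Proposition 1.** *Let $\varepsilon>0$.*

1. *There is a system with two identical servers and two sites in which $\theta^*>0$ and every open-loop policy has peak workload at least $(2-\varepsilon)\theta^*$.*
2. *For every $I$, there is a completely overlapping system of $I$ identical servers in which $\theta^*>0$ and every static policy has peak workload at least $(I-\varepsilon)\theta^*$. In every system, some static policy has peak workload at most $2I\theta^*$.*

### 3.4. Limits of state-dependent dispatch

The policies of Theorem 1 are tables of exponential size. We now ask whether compact rules can guarantee a factor between 1 and 2.

Say that a policy has *size $q$* if a randomized Boolean circuit with at most $q$ gates assigns each call and updates a $q$-bit memory. The circuit reads the call type, the configuration, the memory, and any $q$-bit summary of the queues that is zero when all servers are idle. Systems are specified by rational rates, travel times, and means. Recall that MA is the analogue of NP with a randomized verifier.

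**Theorem 3.** *Fix $\varepsilon\in(0,1)$.*

1. *The promise problem of distinguishing $\theta^*<1$ from $\theta^*\ge2$ is in NP.*
2. *Distinguishing $\theta^*<1$ from $\theta^*\ge2-\varepsilon$ is PSPACE-hard. This holds with two sites, zero on-scene times, and data written in unary, provided travel times may depend on the server and eligibility sets are unrestricted.*
3. *Unless $\mathrm{PSPACE}=\mathrm{MA}$, for every polynomial $q$ there is a system with $\theta^*<1/2$ in which no policy of size $q(\text{input length})$ has peak workload at most $(2-\varepsilon)\theta^*$.*

Part 3 concerns the existence of a small rule, however long one is willing to search for it.

The reduction works as follows. On two sites, all travel consists of round trips, and we arrange for calls to force movement at a nearly constant weighted rate. The dispatcher saves a factor 2 when both legs of a round trip answer such calls. Outward trips record random challenges and the dispatcher's replies. Return trips answer such calls only when the record agrees with an accepted proof of a given formula.

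A dispatcher could make a false proof acceptable by changing either the challenges or the replies. We therefore use many time scales. Each movement acts as a challenge on its own scale and as part of a reply on every slower scale. For a false formula, the part of the record that can be left unchanged weighs at most as much as three scales.

## 4. Discussions

With travel in the dynamics, queue lengths remain unnecessary for attaining a workload vector, but server positions become useful. They can save at most half of each server's travel relative to a suitable rotation.

The results have several limits. Theorem 2 asserts that a good rotation exists and does not give an efficient way to find it. It also controls workloads only: a slow rotation may create long queues while an unbalanced plan is in force. Its proof uses the symmetry of travel times. Finally, the systems in Theorem 3 have widely different speeds and large overlap sets. We do not determine the complexity for identical servers with local overlaps.

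# E-Companion

## EC1. Notation table

| Notation | Description |
|---|---|
| $\lambda_j,\ s_j,\ e_j$ | Rate, site, and eligible servers of type $j$ |
| $d_i,\ b_{ji}$ | Travel time and mean on-scene time |
| $c,\ c^{ij}$ | Configuration before and after assigning $j$ to $i$ |
| $x,\ \tau,\ \rho$ | Assignment rates, travel loads, and workloads |
| $\mathcal Y,\ \theta^*$ | Flow polytope and optimal peak workload |
| $L,\ T_k,\ w_k$ | Number of levels, slots at level $k$, and price at level $k$ (EC3) |

## EC2. Technical proofs

### EC2.1. Proof of Lemma 1

Let $\pi$ be the stationary law of the configuration. Future arrivals are independent of the past, so type-$j$ calls find configuration $c$ at rate $\lambda_j\pi_c$. This is (1).

Over any interval, the number of calls that find $c'$ and the number that leave $c'$ behind differ by at most one. This gives (2).

Thus $y$ is a circulation, and each weak component of its support is strongly connected. Transitions of rate zero almost surely never occur, so the configuration remains in one component forever. By ergodicity that component has probability one. ∎

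### EC2.2. Proof of Theorem 1

A stable policy has the connected flow $y$ of Lemma 1. Its performance measures are $x(y)$, $\tau(y)$, and $\rho(y)\in[0,1)^I$.

Conversely, let $y$ be connected. In a configuration $c$ with $\pi_c>0$, assign type $j$ to server $i$ with probability
$$y_{cji}/(\lambda_j\pi_c).\tag{4}$$
The configuration is then an irreducible finite Markov chain on the support of $\pi$, and (2) says that $\pi$ is stationary. Its stationary version has flow $y$ and supplies each queue with stationary ergodic input of load $\rho_i(y)$. The policy is stable when these loads are below one. This proves the characterization and the final assertion.

Uniform random dispatch is irreducible on $\mathcal C$, so its flow $y^0$ has all entries positive. Every point in the relative interior of $\rho(\mathcal Y)$ equals $\rho(\alpha y^0+(1-\alpha)y)$ for some $y\in\mathcal Y$ and $\alpha\in(0,1]$. This mixture is connected. ∎

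### EC2.3. Proof of Corollary 1

Lemma 1 gives necessity. If $\theta^*<1$, mixing an optimal flow with a small multiple of $y^0$ gives a connected flow with all workloads below one.

Given (1), condition (2) says that $\sum y_{cji}(\phi(c^{ij})-\phi(c))=0$ for every $\phi$. By linear programming duality, $\theta^*$ is therefore the maximum over $(\omega,\phi)$ of
$$\min\ \sum_{c,j,i}y_{cji}\Big\{\omega_i\big(b_{ji}+d_i(c_i,s_j)\big)+\phi(c^{ij})-\phi(c)\Big\},$$
where the minimum is subject to (1) alone. It is attained by concentrating $\pi$ on one configuration and choosing the cheapest server for each type. ∎

### EC2.4. Proof of Theorem 2

For a plan $f$, let $a_i(f)=\sum_{j:f(j)=i}\lambda_j$. Under this plan the calls sent to server $i$ have independent sites, so its travel load is
$$\tau_i(f)=\frac1{a_i(f)}\sum_{\substack{j\ne j'\\ f(j)=f(j')=i}}\lambda_j\lambda_{j'}\,d_i(s_j,s_{j'}),$$
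with value zero if $a_i(f)=0$. For any configuration $c$, we have $d_i(s_j,s_{j'})\le d_i(c_i,s_j)+d_i(c_i,s_{j'})$. Hence
$$\tau_i(f)\le2\sum_{j:f(j)=i}\lambda_j\Big(1-\frac{\lambda_j}{a_i(f)}\Big)d_i(c_i,s_j).$$

Let $y$ be the flow of the given policy. Draw $c$ from $\pi$, and then draw each $f(j)$ according to (4). We obtain
$$\mathbb E\big[\lambda_j\mathbf 1\{f(j)=i\}\big]=x_{ji}(y),\qquad \mathbb E\,\tau_i(f)\le2\Big(1-\frac{\min_j\lambda_j}{\lambda}\Big)\tau_i(y).\tag{5}$$
The assignment rates and travel loads of plans lie in an affine space of dimension at most $I+\sum_j(|e_j|-1)$. By Carathéodory's theorem, a distribution on the stated number of plans has the same expectations.

Rotate according to this distribution with clock rate $\zeta$. Then $x'=x$. In a period of length $u$ under plan $f$, the expected travel assigned to server $i$ is at most $u\tau_i(f)+\max d_i$, where the second term covers the first trip. Therefore
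$$\tau_i'\le\mathbb E\,\tau_i(f)+\zeta\max d_i.$$
For small $\zeta$, the slack in (5) gives $\tau_i'\le2\tau_i$ for every server with $\tau_i>0$.

If $\tau_i=0$, connectedness and the triangle inequality show that all sites $s_j$ with $x_{ji}>0$ are at $d_i$-distance zero from one another. The rotation sends server $i$ only to these sites, so $\tau_i'=0$.

Finally, halving the arrival rates and $\zeta$ halves all workloads. ∎

### EC2.5. Proof of Proposition 1

*Part 1.* Take two sites at distance one and zero on-scene times. Each site has primary calls for server 1 at rate 1 and shared calls at rate $H$.

Send a shared call to a server already at its site if there is one, and to server 2 otherwise. Server 1 then moves at rate 1. Server 2 moves only when the two servers coincide, and hence at most once between moves of server 1. Primary calls alone force $\rho_1\ge1$, so $\theta^*=1$.

Now take an open-loop policy with peak workload at most 2. Delete the primary calls while keeping the other assignments. The resulting *thinned system* is independent of the primary calls. By the triangle inequality, each server moves at rate at most 2 in it.

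Put $h=H^{-1/2}$. Call a primary call at time $u$ *isolated* if:

- no other primary call arrives in $[u-2h,u+2h]$;
- no server moves in the thinned system during $[u-h,u+h]$; and
- each of $[u-h,u)$ and $(u,u+h]$ contains shared calls at both sites.

A primary call is isolated with probability at least $1-16h-4e^{-Hh}$.

Around an isolated call, the two servers occupy different sites in the thinned system. Server 1 therefore receives shared calls at one and the same site before and after $u$. With probability $1/2$ the primary call is at the other site, and server 1 moves twice during $[u-h,u+h]$ in the original system. These intervals are disjoint, and primary calls have total rate 2. Thus $\rho_1\ge2(1-16h-4e^{-Hh})$, which tends to 2 as $H\to\infty$.

*Part 2.* Take $I$ sites at mutual distance $\Omega$, each with one fully shared type of rate 1. The mean on-scene time is 1 at the first site and zero elsewhere. Averaging the flows of the $I$ cyclic assignments of servers to sites gives $\theta^*=1/I$.

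A static policy has $\tau_i\ge(\Omega/I)\sum_{j\ne j'}x_{ji}x_{j'i}$. If its peak workload stays bounded as $\Omega\to\infty$, every limit of $x$ gives each server at most one site. Since there are $I$ sites, one server then receives all calls at the first site. The limiting peak workload is at least $1=I\theta^*$.

For the upper bound, note that (5) holds for every $y\in\mathcal Y$. Applied to an optimal $y$, it yields a plan with total workload at most $2I\theta^*$. ∎

## EC3. Proof of Theorem 3

We reduce from the PSPACE-complete problem of deciding a quantified Boolean formula $\psi$ with a 3-CNF matrix. For this problem and the Cook–Levin theorem, see Arora and Barak (2009). Throughout, $L\ge2$ is a constant that will depend only on $\varepsilon$.

### EC3.1. A proof system that tolerates altered challenges

**Lemma EC1.** *There are integers $n=\mathrm{poly}(|\psi|)$ and $\ell=\mathrm{poly}(|\psi|,T)$, with $\ell$ increasing in $T$, such that the following holds for every $T\ge1$ and prime $p\ge\ell$. There is a polynomial-time test on transcripts $(M_t,R_t)_{t\le T}$, where $M_t\in\mathbb F_p^\ell$ is a message and $R_t\subseteq\mathbb F_p$ is a set of $L$ challenges. The test ignores the first coordinate of every message.*

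1. *If $\psi$ is true, each $M_t$ can be chosen as a function of $R_1,\dots,R_{t-1}$ so that the test always accepts.*
2. *If $\psi$ is false, each message $M$ has a set $Z(M)\subseteq\mathbb F_p$ of size at most $\ell$ such that every accepted transcript has $R_t\subseteq Z(M_t)$ for all but at most $n$ values of $t$.*

*Proof.* Let $\psi$ have $m$ variables and $m'$ clauses. Following Shen (1992), let $F_0$ be the product of the arithmetized clauses. Working from the innermost quantifier outward, linearize all $m$ variables and then eliminate that quantifier. This produces polynomials $F_0,\dots,F_n$ in $m$ variables, with $n=m(m+1)$ and total degrees at most $\Delta=3m'+2m$. They satisfy
$$F_v(z)=O_v\big(z,F_{v-1}(z^{i\leftarrow0}),F_{v-1}(z^{i\leftarrow1})\big),\qquad i=i(v),$$
where $O_v(z,\xi_0,\xi_1)$ is one of $(1-z_i)\xi_0+z_i\xi_1$, $\ \xi_0\xi_1$, and $1-(1-\xi_0)(1-\xi_1)$. The polynomial $F_n$ is the constant truth value of $\psi$.

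Put $J=2mLT$. Fix distinct field elements $\chi(t,u,i,\beta)$ for $t\le T$, $u\le L$, $i\le m$, and $\beta\in\{0,1\}$. A message consists of an ignored coordinate, a curve $\gamma:\mathbb F_p\to\mathbb F_p^m$ of degree less than $J$, and univariate polynomials $G_0,\dots,G_n$ of degree at most $\Delta J$. Thus $\ell=1+mJ+(n+1)(\Delta J+1)$.

List $R_t$ in increasing order as $r_{t,1},\dots,r_{t,L}$, and let $z_{t,u}=\gamma_t(r_{t,u})$. The test checks the polynomial identities $G_{t,0}=F_0\circ\gamma_t$ and $G_{t,n}=1$ for every $t$. For all $t<t'$, all $u,i,\beta$, and all $v\ge1$, it also checks
$$\gamma_{t'}\big(\chi(t,u,i,\beta)\big)=z_{t,u}^{\,i\leftarrow\beta},$$
$$G_{t,v}(r_{t,u})=O_v\Big(z_{t,u},\ G_{t',v-1}\big(\chi(t,u,i(v),0)\big),\ G_{t',v-1}\big(\chi(t,u,i(v),1)\big)\Big).\tag{6}$$

If $\psi$ is true, choose each curve by interpolation and set $G_{t,v}=F_v\circ\gamma_t$.

Suppose $\psi$ is false. The *depth* of a message is the least $v$ with $G_v\ne F_v\circ\gamma$. Let $Z(M)$ be the set of roots of that difference, or the empty set if there is no such $v$. In an accepted transcript all depths lie in $\{1,\dots,n\}$.

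If $M_t$ has depth $v$ and $r_{t,u}\notin Z(M_t)$, the left side of (6) differs from $F_v(z_{t,u})$. Hence $G_{t',v-1}\ne F_{v-1}\circ\gamma_{t'}$ for every $t'>t$. All later messages thus have smaller depth, which can happen for at most $n$ values of $t$. ∎

### EC3.2. Construction of the system

**Parameters.** Write $\ell_k$ for the value of $\ell$ when $T=T_k$, and define, for levels $k=1,\dots,L$,
$$T_1=L^2n,\qquad T_{k+1}=8L^7T_k^2\ell_k,\qquad Q_k=4L^5T_k,\qquad w_k=\frac1{LT_k}.$$
Let $p$ be the least prime that is at least $4L^7T_L^2Q_L\ell_L$. Since $L$ is constant, all these numbers are polynomially bounded. Write $Z_k$ for the map $Z$ when $T=T_k$.

The $t$-th *slot* of level $k$ is the interval $((t-1)/T_k,\,t/T_k]$, for $t\le T_k$. Any two slots are nested or disjoint. The slots of level $k$ index the rounds of a transcript with $T=T_k$. We identify a message with the univariate polynomial having those coefficients, so that the ignored coordinate is its constant term.

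**Main servers.** The sites are 0 and 1, and on-scene times are zero. A *crossing* is a change of one coordinate of the configuration. Each server has a *price* per crossing, used only in the analysis.

- For each slot $\sigma$ of level $k$, challenge $r\in\mathbb F_p$, and label $a\in\mathbb F_p^{k-1}$, there is a *data server* $(\sigma,r,a)$ of price $w_k$.
- Each slot of level $k$ has a *write gate* of price $w_k$. It is *open* when at site 0.
- Each level $k$ has $L^2$ *erase gates* of price $w_k$. They are *open* when at site 1.
- There is one *mode server* of price 6.

The write gates have total price 1, and the erase gates have total price at most 1.

**Ticks.** We refer to calls of the following two kinds as *ticks*. A tick of level $k$ has price $w_k$, as do all servers eligible for it.

- For each slot $\sigma$ of level $k$ and each $r\in\mathbb F_p$, there is a *write* type at site 1 with rate $(1+1/L)/(pw_k)$. Its eligible servers are the write gate of $\sigma$ and all data servers $(\sigma,r,a)$.
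- For each data server and each erase gate of the same level, there is an *erase* type at site 0 with rate $1/L$. These two servers are eligible for it.

A type is *active* if no eligible server is at its site, so that a call of this type forces a crossing. The *pressure* of a configuration is the sum of rate times price over all active tick types.

**Legal configurations.** A configuration is *legal* if its main servers satisfy four conditions.

- **(C1)** Each slot has at most $L$ data servers at site 1.
- **(C2)** If the write gate of $\sigma$ is open, then the mode server is at site 0, and so is every data server of every slot strictly containing $\sigma$.
- **(C3)** If an erase gate is open, then the mode server is at site 1. Moreover, there exist accepted transcripts $(M_\sigma,R_\sigma)$, one for each level, with which every data server at site 1 agrees.
- **(C4)** The pressure lies in $[1,2]$.

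In (C3), if $\sigma$ is the $t$-th slot of level $k'$, then $(\sigma,r,a)$ *agrees* with the transcripts when $r\in R_\sigma$ and
$$a_k=M_\alpha(t)\quad\text{for each }k<k',\text{ where }\alpha\supset\sigma\text{ has level }k.\tag{7}$$

**Auxiliary servers.** Legality is an NP property. By the Cook–Levin theorem, we can construct a CNF formula in the main servers' positions and some extra variables that is satisfiable exactly for legal positions. Give every variable $u$ a twin $\bar u$, and replace each negative literal by the corresponding twin. The extra variables and all twins become *auxiliary servers*. Let $I_0$ be their number.

For each clause, add a type at site 1 whose eligible servers are the variables in that clause. For each pair $\{u,\bar u\}$, add one type at each site with this eligibility set. We call these *constraint types*. In an illegal configuration some constraint type is active. In a legal one, the auxiliary servers can be placed so that none is.

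Put $\Gamma=2L\sum_kT_k$, and give each auxiliary server price $\delta=1/(I_0\Gamma)$. This is the smallest price. Give each constraint type rate $H=4L^3\Lambda/\delta$, where $\Lambda\ge1$ is the total rate of ticks.

**Travel times.** Set $\nu_i=2L/p^k$ for data servers of level $k$, $\nu_i=2$ for gates and the mode server, and $\nu_i=\Gamma$ for auxiliary servers. Define
$$d_i(0,1)=(2L-3)/\nu_i.$$
Level $k$ has $T_kp^k$ data servers, so
$$\sum_i\mathrm{price}(i)\,\nu_i\le2L+2+2+12+1=2L+17.$$
Server $i$ crosses at rate $\rho_i/d_i(0,1)$. Consequently,
$$\text{price paid per unit time}\ \le\ \frac{2L+17}{2L-3}\,\max_i\rho_i.\tag{8}$$
The system is constructible in polynomial time, and all its data have polynomially bounded numerators and denominators.

### EC3.3. True formulas

**Lemma EC2.** *If $\psi$ is true, then $\theta^*<1$.*

*Proof.* The policy maintains a virtual configuration, which it may change at will. It assigns each call to an eligible server whose virtual position is the call's site, first moving one there if necessary. The actual positions of a server form a subsequence of its virtual positions. It therefore suffices to count virtual crossings, and activity below refers to the virtual configuration.

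The policy runs in cycles. A cycle starts with all gates closed and with the data and mode servers at site 0.

*Writing.* Process the slots by increasing right endpoint, breaking ties in favor of shorter slots. For slot $\sigma$, open its gate and wait for $L$ active write calls. Answer each by the data server whose label is given by (7), and then close the gate. The challenges received form $R_\sigma$.

Choose messages by Lemma EC1(1), with independent uniform constant terms. A message $M_\alpha$ is available when needed, because all earlier slots of its level are processed before any subslot of $\alpha$.

*Erasing.* Move the mode server to site 1 and treat the levels in turn. While $q>T_k$ data servers of level $k$ remain at site 1, keep the first $\lceil L/(qw_k)\rceil\le L^2$ erase gates of that level open. Answer each active erase call by its data server. When $q=T_k$, return the remaining data servers of that level to site 0 and close its gates. After the last level, return the mode server to site 0.

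All adjustments are made immediately after an active tick. The auxiliary servers are then placed so that no constraint type is active. This is possible because the resulting configurations are legal. Indeed, (C1)–(C3) hold by construction. While writing, the pressure is $(1+1/L)(1-q/p)$, where $q<L$ challenges have been received for the current slot. While erasing, it is $\lceil L/(qw_k)\rceil\,qw_k/L$, with $qw_k\le1$. Both values lie in $[1,1+1/L]$.

The active ticks in a cycle have total price $L+(L-1)$. The wait for an active tick of price $w$ has mean $w$ divided by the pressure. Hence the mean cycle length is at least
$$\frac{2L-1}{1+1/L}>2L-3.$$

Each $R_\sigma$ is a uniform $L$-subset of $\mathbb F_p$. Given all challenges, the random constant terms make the label of $\sigma$ uniform. A data server of level $k$ therefore makes $2L/p^k$ crossings per cycle in expectation. Gates and the mode server make at most two. Auxiliary servers make at most one per active tick, and thus at most $\Gamma$.

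Every server consequently receives expected travel of at most $2L-3$ per cycle. The policy has finite memory, so it has an ergodic steady state, and the renewal-reward theorem gives $\rho_i<1$. ∎

### EC3.4. False formulas

Put $N=\lceil\lambda L^2\rceil$ and $U=N/\lambda\in[L^2,2L^2]$.

**Lemma EC3.** *If $\psi$ is false, then from any initial configuration and under any policy, the crossings caused by the next $N$ calls have expected total price at least $(2-20/\sqrt L)\,U$.*

*Proof.* We may assume that this expectation is at most $2U$. Let $W$ be the total price of the active ticks that find a legal configuration.

*Step 1: illegal configurations are rare.* Let $B$ count the calls that find an illegal configuration. Each such call has conditional expected cost at least $H\delta/\lambda$, so
$$\mathbb EB/\lambda\le 2U/(H\delta)=U/(2L^3\Lambda).$$
The expected number of ticks that find an illegal configuration is $\Lambda\,\mathbb EB/\lambda\le1/L$.

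By (C4), the contribution of a call to $W$ has conditional mean at most $2/\lambda$, and at least $1/\lambda$ in a legal configuration. It never exceeds 1. Hence
$$\mathbb EW\ge(1-1/L)U,\qquad \mathbb EW^2\le2U+4U^2\le6U^2.\tag{9}$$

The number of level-$k$ ticks counted in $W$ has mean at most $2U/w_k\le Q_k/L^2$. With probability at least $1-1/L$, it is at most $Q_k$ for every $k$.

*Step 2: few messages fit the labels already written.* Fix levels $k<k'$. Whenever one of the first $Q_{k'}$ active write calls of level $k'$ is answered by a data server $(\sigma,r,a)$, record the point $(t,a_k)$, where $t$ is the index of $\sigma$. Call a level-$k$ message *listed* once its graph contains at least
$$A=T_{k'}/(LT_k)$$
of the points recorded for this pair of levels. The choice of parameters gives $A^2\ge2Q_{k'}\ell_k$.

The usual Johnson-bound argument applies. Two distinct messages share fewer than $\ell_k$ points. If $u=\lceil2Q_{k'}/A\rceil$ messages were listed, they would together contain at least
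$$uA-\binom u2\ell_k>\frac{uA}2\ge Q_{k'}$$
recorded points, which is impossible. Thus each pair of levels lists at most $2Q_L$ messages.

Call a challenge *dangerous* if it lies in $Z_k(M)$ for some level $k$ and some currently listed level-$k$ message $M$. The dangerous set is determined by the past and has size at most $L^2Q_L\ell_L$. Write calls carrying any given challenge have total rate $\sum_k(L+1)T_k^2/p\le2L^2T_L^2/p$. The expected number of write calls whose challenge is dangerous on arrival is therefore at most
$$U\cdot L^2Q_L\ell_L\cdot2L^2T_L^2/p\le1/L.$$

Let $\mathcal G$ be the event that every tick finds a legal configuration, each level $k$ has at most $Q_k$ active ticks, and no write call arrives with a dangerous challenge. Then $\mathbb P(\mathcal G)\ge1-3/L$. Steps 3 and 4 take place on $\mathcal G$.

*Step 3: little of what was written can be erased.* Call a crossing *forced* if it answers an active tick. A data server at site 1 is *fresh* if its current stay there began with a forced crossing during these $N$ calls. A slot is fresh if it has a fresh server. We claim:

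$$\text{Just before any active erase call, the fresh servers have total price at most }3.\tag{10}$$

By (C1), the fresh servers of a slot have total price at most the slot's length. It suffices to bound the sum of the lengths of the fresh slots. Fix transcripts as in (C3).

Call a fresh slot $\alpha$ of level $k$ *dense* if, for some $k'>k$, at least a fraction $1/L$ of its level-$k'$ subslots are fresh. Let $(\alpha,r,a)$ be a fresh server of a dense slot. By (C2), no active write call for a strict subslot has occurred since this server moved to site 1. The fresh servers of those subslots therefore moved earlier.

By (7), the points they recorded lie on the graph of $M_\alpha$. At level $k'$ there are at least $T_{k'}/(LT_k)$ distinct such points. So $M_\alpha$ was already listed when the challenge $r$ arrived, and $r\notin Z_k(M_\alpha)$.

Since $r\in R_\alpha$, Lemma EC1(2) allows at most $n$ dense slots per level. Their total length is at most $Ln/T_1\le1$.

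Among the fresh slots that are not dense, take those maximal under inclusion. They are disjoint, and every fresh slot that is not dense lies in one of them. The fresh slots contained in such a maximal slot $\alpha$, including $\alpha$ itself, have total length at most
$$|\alpha|\Big(1+\frac{L-1}L\Big)\le2|\alpha|.$$
These slots contribute at most 2 in total, which proves (10).

*Step 4: accounting for round trips.* We show that the total price of all crossings is at least $2W-4L-10$. This is trivial if there is no active tick.

Otherwise, consider the period from just before the first active tick to just before the last. Its forced crossings have total price at least $W-1$. Both end configurations are legal, so at each end the data servers and gates at site 1 have total price at most $L+2$.

For each data server and gate, pair each crossing from 0 to 1 with its next crossing in the period, if there is one. Call such a pair a *round trip*. The unpaired crossings have total price at most $2L+4$.

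Call a round trip *double* if both its crossings are forced. Let $V$ be the sum of the one-way prices of the double round trips. The round trips together then cost at least
$$2(W-2L-5-V).\tag{11}$$

A gate is eligible for ticks at only one site, so only data servers make double round trips. Each begins with an active write call and ends with an active erase call.

Divide the active ticks into maximal runs of write calls and of erase calls. If a double round trip ends in a given erase run, its server was fresh at the start of that run. By (10), the run contributes at most 3 to $V$.

If the run contributes anything, it follows a write run. By (C2) and (C3), the mode server crosses between these two runs, at price 6. Thus the mode server pays at least $2V$ in total. Adding this to (11) gives the required bound.

*Step 5: expectations.* By (9) and the Cauchy–Schwarz inequality, $\mathbb E[W\mathbf 1_{\mathcal G^c}]\le U\sqrt{18/L}$. The expected total price is therefore at least
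$$2U\Big(1-\frac1L-\sqrt{\frac{18}L}\Big)-4L-10\ \ge\ \Big(2-\frac{20}{\sqrt L}\Big)U.\qquad∎$$

### EC3.5. Completion of the proof

*Part 1.* Suppose $\theta^*<1$. By (5) and Carathéodory's theorem, some convex combination of the workload vectors of at most $I+1$ plans has all coordinates below 2. These plans are the certificate. Their workloads are given explicitly in EC2.4, and linear programming checks whether such a combination exists. Every such combination lies in $\rho(\mathcal Y)$, so no certificate exists when $\theta^*\ge2$.

*Part 2.* If $\psi$ is true, Lemma EC2 gives $\theta^*<1$. If it is false, take any $y\in\mathcal Y$ and run policy (4) from a configuration drawn from $\pi$. By (2), every call finds a configuration with law $\pi$. The expected price of $N$ calls is thus $U$ times the price per unit time of $y$. Lemma EC3 and (8) give
$$\theta^*\ge\Big(2-\frac{20}{\sqrt L}\Big)\frac{2L-3}{2L+17},$$
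which is at least $2-\varepsilon$ for large $L$.

*Part 3.* We may take $\varepsilon$ rational. Suppose that, for some polynomial $q$, every system with $\theta^*<1/2$ has a policy of the stated size and peak workload. Choose $L$ so that
$$(2-\varepsilon)\frac{2L+17}{2L-3}\le2-\frac{3\varepsilon}4,\qquad \frac{20}{\sqrt L}\le\frac\varepsilon4.$$
Construct the system for $\psi$ and multiply its travel times by $\kappa=\varepsilon/(48IN^2)$. Leave the prices unchanged.

If $\psi$ is true, then $\theta^*<\kappa$, so some polynomial-size policy has all workloads at most $(2-\varepsilon)\kappa$. By (8), rescaled by $\kappa$, its expected price over $N$ consecutive calls in steady state is at most $(2-3\varepsilon/4)U$.

Poisson arrivals see time averages. Hence all $N$ calls find every server idle, except with probability at most $2\kappa IN$. The total price never exceeds $6N$. Feeding the circuit a zero queue summary therefore changes the expected price by at most $12\kappa IN^2\le\varepsilon U/4$. For some initial configuration and memory, this modified circuit has expected price at most $(2-\varepsilon/2)U$.

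If $\psi$ is false, Lemma EC3 gives expected price at least $(2-\varepsilon/4)U$ for every circuit, configuration, and memory. Here an ineligible output is replaced by a fixed eligible server.

A prover can therefore supply the circuit, configuration, and memory. Since $N$ is polynomially bounded, a randomized verifier separates the two cases by polynomially many simulations of $N$ calls. This gives $\mathrm{PSPACE}\subseteq\mathrm{MA}$, and the reverse inclusion always holds. ∎
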